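```latex
\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ol}{\overline}

\begin{document}

\title{On the Speed of Polarization for Arbitrary Wirings of Arikan Transformations of Independent Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The synthetic channels of a polar code are obtained by repeatedly applying the Arikan transformations to two independent copies of the same channel. Many irregular designs keep the successive cancellation (SC) decoder but combine other pairs of independent channels. This paper bounds what any such wiring can achieve. Consider a binary-input memoryless channel with finitely many outputs and symmetric capacity strictly between 0 and 1, and SC decoding with uniformly random frozen bits. We prove that every family of wirings has scaling exponent at least $3.6$, at any fixed block error probability below one. On the erasure channel Arikan's wiring is known to have exponent at most $3.639$, so it is optimal there to within $1.1\%$. If the block error probability at length $N$ is at most $2^{-N^{\pi}}$, we prove that the rate vanishes for $\pi>1/2$, and that for $0<\pi\leq 1/2$ the gap to capacity is at least $N^{-E(\pi)-o(1)}$ with an explicit function $E$. On symmetric channels and for $0.421\leq\pi<1/2$, this is exactly the exponent that Arikan's wiring attains. The main tool is an inequality for the Arikan transformations of two different channels.
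\end{abstract}
\vspace{1ex}
{\noindent\small{\bf Keywords:}
Polar code; BIDMC; synthetic channel; Arikan transformation; scaling exponent; converse}

\section{Introduction}

Polar codes \cite{Arikan09} reach the symmetric capacity $I(W)$ of every binary-input discrete memoryless channel (BIDMC) $W$ by iterating one elementary operation. It takes two independent channels $W,W'$ and returns two synthetic channels $A_0(W,W')$ and $A_1(W,W')$. Jiao, Cheng, Tang and Xu \cite{Jiao25} developed the algebra of all compounds of these two maps, with arbitrary and possibly different arguments, and called them Arikan transformations. The likelihood ratio of such a compound is computed with one scalar update per operation, which is why successive cancellation (SC) decoding is cheap. The original polar code uses very special compounds, in which the two arguments are always copies of the same channel. We call this the \emph{regular wiring}.

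The weakness of the regular wiring is its slow convergence to capacity. At a fixed block error probability, the gap between $I(W)$ and the rate $R$ decays like $N^{-1/\mu}$ in the length $N$, where $\mu$ is the \emph{scaling exponent}. The best codes have $\mu=2$ on channels of positive dispersion \cite{PPV10}. For the regular wiring on symmetric channels, Hassani, Alishahi and Urbanke \cite{HAU14} proved $\mu\geq 3.579$, with the block error probability replaced by its union bound, and computed $\mu\approx 3.627$ for the binary erasure channel (BEC). The upper bounds $3.639$ for the BEC and $4.714$ in general were proved in \cite{MHU16}, and the latter was lowered to $4.63$ in \cite{WLVG}. At a fixed rate the block error probability is about $2^{-\sqrt N}$ \cite{AT09}. Achievable tradeoffs between the two regimes were given in \cite{MHU16}, \cite{WD18}.

There are two ways to look for better codes. Large kernels bring $\mu$ arbitrarily close to 2 \cite{FHMV}, \cite{GRY}, but direct processing of a kernel takes time exponential in its size. The other way is to keep the scalar decoder and change the wiring, by omitting operations, combining blocks of different lengths, or choosing the partners according to their reliabilities. Relaxed \cite{Relaxed}, asymmetric \cite{Asym}, balanced-tree \cite{Ma24} and stitched \cite{Stitched} polar codes are designs of this kind. The lower bound of \cite{HAU14} does not apply to them, because it follows a Markov chain in which each channel is combined with itself. We know of no earlier bound that rules out $\mu=2$ for a well chosen wiring.

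In this paper, we prove converses for all wirings in which every operation combines two channels built from disjoint sets of channel uses. The wiring may depend on $W$, $N$ and $R$ in any way. Assume that $W$ has finitely many outputs, $0<I(W)<1$, the frozen bits are uniformly random and the decoder is SC.
\begin{enumerate}
\item The scaling exponent is at least $3.6$, at any fixed block error probability below one (Theorem~\ref{th:scaling}). This improves the bound $3.579$ even for the regular wiring, and it concerns the true block error probability.
\item A block error probability of at most $2^{-N^{\pi}}$ forces $I(W)-R\geq N^{-E(\pi)-o(1)}$ if $0<\pi\leq1/2$, where $E$ is given in (\ref{eq:E}), and it forces $R\to0$ if $\pi>1/2$ (Theorems~\ref{th:trade} and \ref{th:half}).
\end{enumerate}
Consequently, on the BEC no wiring improves the exponent of the gap by more than $1.1\%$ at any point of the tradeoff. On symmetric channels no wiring improves it at all for $0.421\leq\pi<1/2$ (Corollary~\ref{cor}). We do not determine the exact optimal scaling exponent.

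The proofs use potential functions. Concave functions of the entropy, combined with the extremality of the BEC \cite{Shamai05}, were used in \cite{HAU14}. The idea of weighting a potential by a power of the formula size and applying H\"older's inequality comes from Boppana's bound on amplification by read-once formulas \cite{Boppana}. The function $E$ has the shape of the achievable region of Wang and Duursma \cite{WD18}. Our contribution is the construction of potentials that remain monotone when two arbitrary channels of arbitrary sizes are combined, together with a passage from these potentials to the block error probability.

The rest of the paper is arranged in four sections.
Section~\ref{sec2} defines wirings and their codes.
Section~\ref{sec3} constructs the potential functions.
Section~\ref{sec4} proves the converses and compares them with the regular wiring.
Section~\ref{sec5} contains the conclusions.

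\section{Wirings of Arikan Transformations}\label{sec2}

As in \cite{Jiao25}, we write $\ol a=1-a$, $a\star b=\ol ab+a\ol b$, $[N]=\{0,\ldots,N-1\}$ and $U_0^i=(U_0,\ldots,U_{i-1})$, and $\hbar$ is the binary entropy function in bits. Every BIDMC has a uniform input in $\mathbb F_2$ and a finite output alphabet. Its \emph{entropy} $H(W)=1-I(W)$ is the conditional entropy of the input given the output. The underlying channel always satisfies $0<I(W)<1$, and its output alphabet is denoted by $\mathcal Y$.

\subsection{Entropies of Arikan Transformations}

For independent BIDMCs $V:X\mapsto Y$ and $V':X'\mapsto Y'$, the Arikan transformations are the channels
\[
A_0(V,V'):X+X'\mapsto(Y,Y'),\qquad A_1(V,V'):X'\mapsto(Y,Y',X+X').
\]
A function $\chi$ on $[0,1]$ is called \emph{admissible} if it is concave, $\chi(0)=0$ and $\chi(a)=\chi(\ol a)$. For such a function, concavity gives
\begin{equation}\label{eq:conc}
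\chi(ab)+\chi(\ol a\,\ol b)\geq a\chi(b)+\ol b\chi(a).
\end{equation}
The next lemma is well known (cf. \cite{Shamai05}).

\begin{lemma}\label{lem:comb}
Let $a=H(V)$, $b=H(V')$ and $h_j=H(A_j(V,V'))$. Then
\begin{equation}\label{eq:comb}
h_0+h_1=a+b,\qquad ab\leq h_1\leq\min\{a,b\}\leq\max\{a,b\}\leq h_0\leq 1-\ol a\,\ol b.
\end{equation}
Therefore, for every admissible $\chi$,
\begin{equation}\label{eq:bec}
\chi(h_0)+\chi(h_1)\geq\chi(ab)+\chi(\ol a\,\ol b).
\end{equation}
\end{lemma}
\begin{proof}
The identity is the chain rule. If $\varepsilon,\varepsilon'$ are the posterior probabilities of the input 1 in the two channels, then $h_0$ is the mean of $\hbar(\varepsilon\star\varepsilon')$. This quantity is at least $\max\{\hbar(\varepsilon),\hbar(\varepsilon')\}$. It is a convex function of $\hbar(\varepsilon)$ by Mrs.\ Gerber's lemma \cite{WZ73}, so it is at most $\hbar(\varepsilon)+\hbar(\varepsilon')-\hbar(\varepsilon)\hbar(\varepsilon')$. Taking means gives (\ref{eq:comb}). The numbers $h_0,h_1$ lie between $ab$ and $1-\ol a\,\ol b$ and have the same sum as these two, which gives (\ref{eq:bec}).
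\end{proof}

\subsection{Wirings}

Let $(X_j,Y_j)$, $j\in[N]$, be independent uses of $W$. A \emph{wire} is a triple $(v,J,s)$. Here $J\subset[N]$ is its \emph{support}, the \emph{input} $v$ is a nonzero linear form in $X_J$, and $s$ is a list of linear forms in $X_J$, called \emph{side bits}. The \emph{size} of the wire is $|J|$, and its \emph{channel} is $v\mapsto(Y_J,s)$.

We start from the $N$ wires $(X_j,\{j\},\emptyset)$. A \emph{gate} removes two of the present wires $(v,J,s)$ and $(v',J',s')$ with $J\cap J'=\emptyset$, and replaces them by
\[
\big(v+v',\,J\cup J',\,(s,s')\big)\quad\text{and}\quad\big(v',\,J\cup J',\,(s,s',v+v')\big).
\]
The two old channels are independent, and the two new channels are their Arikan transformations. A \emph{wiring} of length $N$ is any finite sequence of gates. At every moment the inputs of the present wires form a basis of the linear forms in $X$, and by (\ref{eq:comb}) all the entropies lie in $(0,1)$.

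Denote the inputs of the final wires by $U_0,\ldots,U_{N-1}$ and their channels by $W_0,\ldots,W_{N-1}$. The wiring is \emph{successive} if this numbering can be chosen so that the side bits of wire $i$ are linear forms in $U_0^i$. This is the condition under which an SC decoder can supply the side bits. The regular wiring is successive.

\begin{lemma}\label{lem:chain}
Every wiring satisfies $\sum_iH(W_i)=NH(W)$. If it is successive, then $H(W_i)=H(U_i|Y,U_0^i)$ for all $i$.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq:comb}). In a successive wiring the output of $W_i$ is a function of $(Y,U_0^i)$, so $H(W_i)\geq H(U_i|Y,U_0^i)$. Both sides sum to $NH(W)$.
\end{proof}

\subsection{Wired Polar Codes}

A \emph{wired polar code} is a successive wiring together with an information set $\mathcal A\subset[N]$. Its rate is $R=|\mathcal A|/N$. The \emph{frozen bits} $U_i$, $i\notin\mathcal A$, are uniform, independent and known to the receiver. The SC decoder decides the information bits in increasing order. It decides $U_i$ by maximum likelihood decoding of $W_i$, with the side bits computed from the frozen bits and the earlier decisions. Ties are broken by a fixed rule or by coins.

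We denote the block error probability by $P_B$. The block is decoded correctly if and only if every decision is correct when it is made with the true side bits. Hence Fano's inequality gives
\begin{equation}\label{eq:fano}
H(W_i)\leq\hbar(P_B)\leq2\sqrt{P_B}\qquad\text{for }i\in\mathcal A,\text{ if }P_B\leq1/2.
\end{equation}
From Lemma~\ref{lem:chain} we also have
\begin{equation}\label{eq:gap}
N(I(W)-R)=\sum_{i\notin\mathcal A}I(W_i)-\sum_{i\in\mathcal A}H(W_i).
\end{equation}

When $P_B$ is a constant, (\ref{eq:fano}) does not control the last sum well enough. We use instead the following result of Marton \cite{Marton}: a product distribution on $N$ coordinates can be coupled with its conditional distribution given an event $\mathcal E$ so that the expected Hamming distance is at most $\sqrt{N\ln(1/\Pr(\mathcal E))}$.

\begin{lemma}\label{lem:strong}
Fix $\epsilon<1$. Every wired polar code with $P_B\leq\epsilon$ satisfies
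\[
\sum_{i\in\mathcal A}H(W_i)=O(\sqrt N\log N),
\]
where the implied constant depends only on $\epsilon$ and $|\mathcal Y|$.
\end{lemma}
\begin{proof}
By fixing the best values of its coins, we may assume that the decoder is deterministic. Let $\mathcal E$ be the set of pairs $(X,Y)$ on which it succeeds, and put $\tau=\sqrt{\ln(1/\ol\epsilon)/N}$. Couple $(X,Y)$ with a pair $(X',Y')\in\mathcal E$ that differs from it in at most $\tau N$ coordinates on average. Let $T_j=*$ if $(X_j,Y_j)=(X'_j,Y'_j)$, and $T_j=(X_j+X'_j,Y'_j)$ otherwise. For $\tau\leq1/2$,
\[
H(T)\leq N\hbar(\tau)+N\tau\log_2(2|\mathcal Y|)=O(\sqrt N\log N).
\]

Let $U'$ be obtained from $X'$ as $U$ is from $X$. The pair $(T,Y)$ determines $Y'$ and $U+U'$. Thus $(T,Y,U_0^i)$ determines $Y'$ and $U'_0,\ldots,U'_{i-1}$. For $i\in\mathcal A$ these determine $U'_i$, since the decoder succeeds on $(X',Y')$, and hence $U_i$ is determined too. By Lemma~\ref{lem:chain},
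\[
\sum_{i\in\mathcal A}H(W_i)=\sum_{i\in\mathcal A}I(U_i;T|Y,U_0^i)\leq I(U;T|Y)\leq H(T).\qedhere
\]
\end{proof}

\section{Potential Functions for Arikan Transformations}\label{sec3}

Put
\[
\beta=\frac{13}{18},\qquad g(v)=\frac{1+2.3v}{1+3.2v},\qquad
\Phi(a)=a\ol a\,g(a\ol a),\qquad\psi(a)=\Phi(a)^{\beta}.
\]
Since $1+3.2a\ol a=3.2(a+\frac14)(\ol a+\frac14)$, we have
\begin{equation}\label{eq:pf}
\Phi(a)=\frac{23}{32}a\ol a+\frac{45}{512}-\frac{75}{4096}\Big(\frac1{a+1/4}+\frac1{\ol a+1/4}\Big).
\end{equation}
It follows that $-\Phi''$ is convex and positive, with maximum $3.8$ at the endpoints. In particular $\Phi$ and $\psi$ are admissible.

\subsection{Two Channels of Equal Entropy}

The following lemma is the only place where a table of numerical values is needed.

\begin{lemma}\label{lem:diag}
For $a\in[0,1]$, we have $\psi(a^2)+\psi(\ol a^2)\geq2^{\beta}\psi(a)$.
\end{lemma}
\begin{proof}
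Let $B(a)=(a+a^2)g(a^2-a^4)$, so that $\Phi(a^2)=a\ol aB(a)$. By symmetry it is enough to show that
\[
F(a)=B(a)^{\beta}+B(\ol a)^{\beta}-(2g(a\ol a))^{\beta}
\]
is nonnegative on $(0,1/2]$. For $0\leq v\leq1/4$ we have $7/8\leq g\leq1$ and
\[
g'=\frac{-0.9}{(1+3.2v)^2},\quad g''=\frac{5.76}{(1+3.2v)^3},\quad
(\ln g)'=\frac{-0.9}{(1+2.3v)(1+3.2v)}.
\]

Suppose first that $a\leq1/80$. Since $a^2-a^4\leq a\ol a$, we have $B(a)\geq a\,g(a\ol a)$. Since $\ol a^2-\ol a^4\leq a\ol a+a$, we have
\[
B(\ol a)/g(a\ol a)\geq(1-a)(2-a)e^{-0.9a}\geq2(1-2.4a).
\]
Moreover $(1-s)^{\beta}\geq1-0.73s$ for $0\leq s\leq0.03$. Hence $F(a)/g(a\ol a)^{\beta}\geq a^{\beta}-2.9a$, which is positive because $80^{5/18}>3.3$.

On $[1/80,1/2]$ we bound $F''$ from above and interpolate. With $v=a^2-a^4$, $v'=2a-4a^3$ and $v''=2-12a^2$,
\[
B''=2g+2(1+2a)g'v'+(a+a^2)g''v'^2+(a+a^2)g'v''.
\]
For $a\leq2^{-1/2}$ we have $0\leq v'\leq0.545$, $g''\leq6.4|g'|$ and $3.49(a+a^2)\leq2(1+2a)$. So the two middle terms have a nonpositive sum, and
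\[
B''\leq2+(a+a^2)(12a^2-2)|g'(v)|,
\]
where $|g'(v)|$ decreases with $a$. For $a\geq2^{-1/2}$ all four terms are nonnegative and increase with $a$, so on any interval $B''$ is largest at the right endpoint. These facts and $B\geq\frac78(a+a^2)$ give the following upper bounds.
\begin{center}\small
\setlength{\tabcolsep}{3pt}\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccccc}
$a$&$[\frac1{80},\frac1{20}]$&$[\frac1{20},\frac15]$&$[\frac15,\frac25]$&$[\frac25,\frac12]$&$[\frac12,\frac1{\sqrt2}]$&$[\frac1{\sqrt2},\frac45]$&$[\frac45,\frac{19}{20}]$&$[\frac{19}{20},1]$\\\hline
$B''$&2&2&2&2.4&3.7&5.3&28&77\\
$\beta B^{\beta-1}$&2.6&1.7&1.2&0.9&0.82&0.72&0.68&0.68
\end{tabular}
\end{center}
We have $(B^{\beta})''\leq\beta B^{\beta-1}B''$. The function $g(a\ol a)^{\beta}$ is convex in $a$, because $\ln g$ is convex and decreasing. Therefore
\[
F''\leq64\text{ on }[\tfrac1{80},\tfrac1{20}],\qquad
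F''\leq25\text{ on }[\tfrac1{20},\tfrac15],\qquad
F''\leq6.3\text{ on }[\tfrac15,\tfrac12].
\]
Direct evaluation gives the following values of $10^4F(m/80)$, rounded down.
\begin{center}\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|cccccccccccccc}
$m$&1&2&3&4&5&6&7&8&9&10&11&12&13&14\\
$10^4F$&91&78&59&42&28&19&12&8&6&5&5&6&7&9\\\hline
$m$&15&16&18&20&22&24&26&28&30&32&34&36&38&40\\
$10^4F$&11&12&15&17&18&18&18&17&15&14&12&11&10&10
\end{tabular}
\end{center}
If $F''\leq C$ on an interval of length $h$, with $C\geq0$, then $F$ is at least the smaller of its two endpoint values minus $Ch^2/8$. On the first range $h=1/80$, and this correction is at most $12.5\cdot10^{-4}$. On the second range $h=1/80$ and on the third $h=1/40$, and in both cases the correction is less than $5\cdot10^{-4}$. The table now shows that $F>0$ on $[1/80,1/2]$.
\end{proof}

\subsection{Two Channels of Different Entropies}

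We show next that equal entropies are the worst case for $\psi$. For $\xi,\zeta>0$, let
\[
G(\xi,\zeta)=(\xi^{\beta}+\zeta^{\beta})^{1/\beta}-\xi-\zeta>0.
\]

\begin{lemma}\label{lem:el}
The numbers $e_1=\xi\,\partial_{\xi}G/G$ and $e_2=\zeta\,\partial_{\zeta}G/G$ satisfy $e_1+e_2=1$ and $1-\beta\leq e_1,e_2\leq\beta$.
\end{lemma}
\begin{proof}
The sum is 1 because $G$ is homogeneous of degree one. By symmetry it remains to show $e_1\leq\beta$. Put $r=1/\beta\in(1,2)$, and normalize so that $\xi=w^r$ and $\zeta=\ol w^r$. Then $G=1-w^r-\ol w^r$ and $\xi\,\partial_{\xi}G=w-w^r$, so the claim reads
\[
1-\ol w^r-rw+(r-1)w^r\geq0.
\]
The left side vanishes at $w=0$ and at $w=1$. Its derivative $r(\ol w^{r-1}-1+(r-1)w^{r-1})$ is concave and vanishes at $0$, so it is first nonnegative and then nonpositive. The claim follows.
\end{proof}

\begin{theorem}\label{th:two}
For all $a,b\in[0,1]$,
\begin{equation}\label{eq:two}
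\psi(ab)+\psi(\ol a\,\ol b)\geq\big(\psi(a)^{1/\beta}+\psi(b)^{1/\beta}\big)^{\beta}.
\end{equation}
\end{theorem}
\begin{proof}
Equality holds if $a$ or $b$ belongs to $\{0,1\}$. Otherwise put $p=ab$, $q=\ol a\,\ol b$ and $z=a+b$. Replacing $(a,b)$ by $(\ol a,\ol b)$ if necessary, we assume $z\leq1$, so that $q=1-z+p\geq p$. Define $k$ by
\[
pqk=\Phi(a)+\Phi(b)-\Phi(p)-\Phi(q)=-\int_0^{a\ol b}\!\!\int_0^{\ol ab}\Phi''(p+s+t)\,ds\,dt.
\]
The rectangle has area $pq$, so $0<k\leq3.8$. The inequality (\ref{eq:two}) says that
\[
\Gamma=\frac{G(\Phi(p),\Phi(q))}{pqk}\geq1.
\]
Fix $z$ and regard $\Gamma$ as a function of $p\in(0,z^2/4]$. The right endpoint corresponds to $a=b$, where $\Gamma\geq1$ by Lemma~\ref{lem:diag}. It is therefore enough to prove that $\Gamma$ is nonincreasing.

From (\ref{eq:pf}) we get $k=\frac{23}{16}+k_++k_-$, where
\[
k_+=\frac{75}{4096}\cdot\frac{z+\frac12}{(a+\frac14)(b+\frac14)(p+\frac14)(\ol q+\frac14)}
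\]
and $k_-$ is the same expression for $(\ol a,\ol b)$. Here $(a+\frac14)(b+\frac14)=p+\frac z4+\frac1{16}$ and $\ol q=z-p$. Differentiating in $p$ and using $t+\frac14\geq\sqrt t$, we obtain
\[
-\frac{k_+'}{k_+}=\frac1{(a+\frac14)(b+\frac14)}+\frac1{p+\frac14}-\frac1{\ol q+\frac14}\leq\frac2{\sqrt p}-\frac45.
\]
In the same way $-k_-'/k_-\leq2/\sqrt q-4/5\leq2/\sqrt p-4/5$. The bound $k\leq3.8$ gives $(k_++k_-)/k\leq5/8$. Writing $s=\sqrt p$, we conclude that
\[
-\frac{k'}k\leq\frac5{4s}-\frac12.
\]
By concavity $\Phi'(t)/\Phi(t)\leq1/t$. So Lemma~\ref{lem:el} and $p\leq q$ give
\[
\frac{\Gamma'}{\Gamma}\leq\frac{e_1-1}p+\frac{e_2-1}q-\frac{k'}k
\leq\Big(\frac5{4s}-\frac5{18s^2}\Big)-\frac{13}{18q}-\frac12.
\]
The bracket is nonpositive for $s\leq2/9$, and it never exceeds $45/32$. For $s>2/9$, the inequality $\sqrt p+\sqrt q\leq1$ gives $q\leq49/81$, and then $\frac{13}{18q}+\frac12>\frac{45}{32}$. Hence $\Gamma'\leq0$ in both cases.
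\end{proof}

\subsection{A Potential with Linear Ends}

The function $\psi$ has infinite slope at $0$ and $1$, whereas the gap (\ref{eq:gap}) is linear in the entropies. The singularity can be removed at an arbitrarily small cost in the exponent.

\begin{theorem}\label{th:chi}
For every $\rho\in(5/18,1)$ there is a $K\geq1$ such that the admissible function $\chi(a)=\min\{\psi(a),Ka\ol a\}$ satisfies
\begin{equation}\label{eq:gate}
(n+n')^{\rho}\big(\chi(ab)+\chi(\ol a\,\ol b)\big)\geq n^{\rho}\chi(a)+n'^{\rho}\chi(b)
\end{equation}
for all $a,b\in[0,1]$ and $n,n'>0$.
\end{theorem}
\begin{proof}
Put $r=1/(1-\rho)>1/\beta$. By H\"older's inequality it suffices to prove
\begin{equation}\label{eq:norm}
\chi(ab)+\chi(\ol a\,\ol b)\geq(\chi(a)^r+\chi(b)^r)^{1/r}.
\end{equation}
Fix $\gamma\in(1/r,\beta)$. Choose $a_0\in(0,0.1]$ so small that $\gamma r\ol{a_0}\geq1$ and that $\psi(t)/t^{\gamma}$ and $t\ol t/t^{\gamma}$ increase on $(0,2a_0]$. Then choose $b_0\in(0,a_0)$ with
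\[
b_0/\psi(b_0)\leq a_0/2,\qquad(\psi(b_0)/\psi(a_0))^{r-1}\leq a_0/2.
\]
Finally choose $K\geq1$ so that $\chi=\psi$ on $[b_0^2,1-b_0^2]$.

By the symmetries of (\ref{eq:norm}) we may assume $b\leq a\leq\ol b$, and the case $b=0$ is trivial. Let $\theta=\chi(b)/\chi(a)\in(0,1]$.

If $b\geq b_0$, then $\chi=\psi$ at all four arguments, and (\ref{eq:norm}) follows from Theorem~\ref{th:two}.

If $a\leq a_0$, put $\tau=b/a$. Since $\chi(t)/t^{\gamma}$ increases on $(0,2a_0]$, we have $\theta\leq\tau^{\gamma}$ and $\chi(\ol a\,\ol b)=\chi(a+b\ol a)\geq(1+\tau\ol a)^{\gamma}\chi(a)$. Then (\ref{eq:norm}) follows from $(1+\tau\ol a)^{\gamma r}\geq1+\tau\geq1+\theta^r$.

In the remaining case $b<b_0$ and $a>a_0$. From $\chi\leq1$ and concavity we get $\theta\geq\chi(b)\geq b\psi(b_0)/b_0\geq2b/a_0$. By (\ref{eq:conc}), the left side of (\ref{eq:norm}) is at least $\chi(a)(1+(a-a_0/2)\theta)$. The right side is at most $\chi(a)(1+\theta^r/r)$. So we need $a-a_0/2\geq\theta^{r-1}/r$. For $a\leq\ol{a_0}$ this holds because $\theta\leq\psi(b_0)/\psi(a_0)$. For $a>\ol{a_0}$ it holds because $a-a_0/2\geq0.85>1/r$.
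\end{proof}

\subsection{A Potential for Reliable Channels}

Very reliable channels are measured by $D=-\ln H$. Suppose that the inputs of a gate have the values $D_1\leq D_2$. By (\ref{eq:comb}), the output $A_0$ has $D\leq D_1$ and the output $A_1$ has $D\leq D_1+D_2$.

Fix $\lambda\in(0,1/2)$, $\nu\in(1-\hbar(\lambda),1)$ and $S\geq1$. For parameters $\eta\in(0,1]$ and $L\geq1$, let $\vartheta$ be the convex function on $\mathbb R$ that vanishes on $(-\infty,\ln(2L)]$ and has the derivative $\min\{S,\eta(t-\ln(2L))\}$ at $t\geq\ln(2L)$. Define
\[
f(D,n)=n^{\nu}\exp\big(-\vartheta(\ln D-\lambda\ln n)\big).
\]
This function is nonincreasing in $D$ and increasing in $n$, and $f(D,n)\leq n^{\nu}$.

\begin{lemma}\label{lem:rel}
There are $\eta$, $L$ and $c>0$ with the following property. Suppose that the inputs of a gate have entropies $e^{-D_1}$ and $e^{-D_2}$, where $0<D_1\leq D_2<\infty$, and that its outputs have entropies $h_0,h_1$. Put $I_j=1-e^{-D_j}$. Then for all $n_1,n_2>0$ with $n=n_1+n_2\geq1$,
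\[
\sum_{j=0,1}\ol{h_j}f(-\ln h_j,n)-\sum_{j=1,2}I_jf(D_j,n_j)\geq cI_1e^{-D_2}.
\]
\end{lemma}
\begin{proof}
By (\ref{eq:comb}), $\ol{h_0}\geq I_1I_2$ and $\ol{h_0}+\ol{h_1}=I_1+I_2$. Since $f$ is nonincreasing in $D$, the left side is at least
\[
\Lambda=I_1I_2f(D_1,n)+(I_1+I_2-I_1I_2)f(D_1+D_2,n)-\sum_{j=1,2}I_jf(D_j,n_j).
\]
Put $\alpha=n_1/n$ and $\kappa=2-2^{1-\nu}>0$, so that $2-\alpha^{\nu}-\ol\alpha^{\nu}\geq\kappa$. Note that $I_1\leq I_2$.

If $D_2\leq L$, then $f(D_1,n)=f(D_1+D_2,n)=n^{\nu}$, and hence
\[
\Lambda\geq n^{\nu}\big(I_1(1-\alpha^{\nu})+I_2(1-\ol\alpha^{\nu})\big)\geq\kappa I_1.
\]

Assume now $D_2>L$, where $L$ is so large that $D^Se^{-D}\leq\eta$ for $D\geq L$. Put $f_j=f(D_j,n)$, $s_j=\vartheta'(\ln D_j-\lambda\ln n)$ and $\tau=D_1/D_2$. The function $\vartheta$ is convex and $\vartheta'$ is $\eta$-Lipschitz, so
\beg\begin{gather*}
f(D_1,n_1)\leq\alpha^{\nu+\lambda s_1}f_1,\qquad f(D_2,n_2)\leq\ol\alpha^{\nu+\lambda s_2}f_2,\\
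f(D_1+D_2,n)\geq(1+\tau)^{-s_2-\eta}f_2.
\end{gather*}
Also $f_2\leq f_1\leq n^{\nu}\leq D_2^Sf_2$. This gives $I_2f_1\geq f_1-\eta f_2$ and $f_2\geq e^{-D_2}$. Therefore $\Lambda\geq f_2\Xi$, where
\[
\Xi=I_1\big(1-\alpha^{\nu+\lambda s_1}-\eta\big)+I_2\big((1+\tau)^{-s_2-\eta}-\ol\alpha^{\nu+\lambda s_2}\big),
\]
and it remains to bound $\Xi$ below by a positive constant. Let $\tau_0=\kappa/(8S+8)$, and require $\eta\leq\kappa/4$ and $L\geq1/\tau_0$.

If $\tau\leq\tau_0$, then $\tau\leq\tau_0\min\{1,D_1\}\leq2\tau_0I_1$. Thus
\[
\Xi\geq I_1(1-\alpha^{\nu}-\eta)+I_2(1-\ol\alpha^{\nu})-(S+1)\tau\geq\kappa I_1/2,
\]
which is enough in this case.

If $\tau>\tau_0$, then $D_1>\tau_0L$ and $0\leq s_2-s_1\leq\eta\ln(1/\tau_0)$. Hence, as $\eta\to0$ and $L\to\infty$,
\[
\Xi\geq1+2^{-s_2}-\max\{1,2^{1-\nu-\lambda s_2}\}-o(1)
\]
uniformly in the other variables. The weighted AM--GM inequality gives $1+2^{-s}\geq2^{\hbar(\lambda)-\lambda s}>2^{1-\nu-\lambda s}$. So the main term has a positive minimum over $s_2\in[0,S]$. Taking $\eta$ small and then $L$ large completes the proof.
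\end{proof}

\section{Converses for Wired Polar Codes}\label{sec4}

\subsection{The Scaling Exponent}

The first theorem limits the speed at which any wiring can polarize.

\begin{theorem}\label{th:pol}
For every $\rho\in(5/18,1)$ there is a $K$, depending only on $\rho$, such that every wiring of length $N$ satisfies
\[
\sum_{i\in[N]}H(W_i)I(W_i)\geq\frac1K\,N^{1-\rho}H(W)I(W).
\]
\end{theorem}
\begin{proof}
Take $K$ and $\chi$ from Theorem~\ref{th:chi}. Give a wire of size $n$ and entropy $h$ the potential $n^{\rho}\chi(h)$. Since the supports entering a gate are disjoint, their sizes add. By (\ref{eq:bec}) and (\ref{eq:gate}), no gate decreases the total potential. The final sizes are at most $N$, so
\[
N^{\rho}\sum_i\chi(H(W_i))\geq N\chi(H(W)).
\]
It remains to use $h\ol h\leq\chi(h)\leq Kh\ol h$.
\end{proof}

\begin{theorem}\label{th:scaling}
Let $W$ be a BIDMC with finitely many outputs and $0<I(W)<1$. For every $\rho>5/18$ and $\epsilon<1$ there are $c>0$ and $N_0$ such that every wired polar code of length $N\geq N_0$ with $P_B\leq\epsilon$ under SC decoding satisfies
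\[
I(W)-R\geq cN^{-\rho}.
\]
\end{theorem}
\begin{proof}
We may assume $\rho<1/2$. By (\ref{eq:gap}),
\[
N(I(W)-R)\geq\sum_{i\in[N]}H(W_i)I(W_i)-2\sum_{i\in\mathcal A}H(W_i).
\]
The first sum is at least a constant times $N^{1-\rho}$ by Theorem~\ref{th:pol}. The second is $o(N^{1-\rho})$ by Lemma~\ref{lem:strong}.
\end{proof}

\subsection{Error Probability versus Gap to Capacity}

Let $\pi_0=1-2^{-13/18}\approx0.3938$ and $\sigma=\log_2(\ol{\pi_0}/\pi_0)\approx0.6221$, and define
\begin{equation}\label{eq:E}
E(\pi)=\begin{cases}\frac5{18}-\sigma\pi,&0\leq\pi\leq\pi_0,\\ 1-\hbar(\pi),&\pi_0\leq\pi\leq\frac12.\end{cases}
\end{equation}
The straight part is the tangent to $1-\hbar$ at $\pi_0$.

\begin{theorem}\label{th:trade}
Let $W$ be as in Theorem~\ref{th:scaling}, and let $0<\pi\leq1/2$ and $\delta>0$. For all sufficiently large $N$, every wired polar code of length $N$ with $P_B\leq2^{-N^{\pi}}$ under SC decoding satisfies
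\[
I(W)-R\geq N^{-E(\pi)-\delta}.
\]
\end{theorem}
\begin{proof}
Put $t=\max\{0,1-\pi/\pi_0\}$, so that $E(\pi)=\frac5{18}t+\ol t\,(1-\hbar(\pi/\ol t))$. By continuity we can choose $\rho\in(5/18,1)$, $\lambda\in(0,\pi/\ol t)$ and $\nu\in(1-\hbar(\lambda),1)$ such that
\[
\omega=t\rho+\ol t\nu<E(\pi)+\delta.
\]
Let $S=3/(\pi-\ol t\lambda)$. Take $\chi,K$ from Theorem~\ref{th:chi} and $f,c$ from Lemma~\ref{lem:rel}, and put $M=N^t$. Give a wire of size $n$ and entropy $h$ the potential
\[
\Psi=\min\{n,M\}^{\rho}\chi(h)+\mathbf 1_{n>M}\,\frac{2K}c\,M^{\rho}\,\ol h\,f(-\ln h,n/M).
\]
The initial total is $N\chi(H(W))$.

We claim that no gate decreases the total. If the outputs of the gate have size at most $M$, this follows from (\ref{eq:bec}) and (\ref{eq:gate}). Otherwise let $a\geq b$ be the entropies of its inputs. By (\ref{eq:bec}) and (\ref{eq:conc}), the sum of the first terms of $\Psi$ decreases by at most
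\[
M^{\rho}(\ol a\chi(b)+b\chi(a))\leq2KM^{\rho}\,\ol ab.
\]
By Lemma~\ref{lem:rel}, applied with the sizes divided by $M$, the sum of the second terms increases by at least $2KM^{\rho}\,\ol ab$. The indicator can only lower the potentials of the inputs, so the claim holds.

Now consider the final wires. Each of them has
\[
\Psi\leq CM^{\rho}(N/M)^{\nu}I(W_i)=CN^{\omega}I(W_i),\qquad C=K+2K/c.
\]
For $i\in\mathcal A$ and large $N$, (\ref{eq:fano}) gives $-\ln H(W_i)\geq N^{\pi}/4$. We have $\omega<1$ and $\vartheta(x)\geq Sx-O(1)$, so the monotonicity of $f$ shows that these wires have
\[
\Psi\leq KNH(W_i)+O\big(N^{1-S(\pi-\ol t\lambda)}\big)=O(N^{-2}).
\]
Consequently $CN^{\omega}\sum_{i\notin\mathcal A}I(W_i)\geq N\chi(H(W))-o(1)$. Since $\sum_{i\in\mathcal A}H(W_i)=o(1)$, it follows from (\ref{eq:gap}) that $I(W)-R$ is at least a positive constant times $N^{-\omega}$.
\end{proof}

The next theorem shows that the exponent $1/2$ of \cite{AT09} cannot be improved by any wiring.

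\begin{theorem}\label{th:half}
Let $W$ be as in Theorem~\ref{th:scaling}, and let $1/2<\pi\leq2/3$. Every wired polar code of length $N$ with $P_B\leq2^{-N^{\pi}}$ under SC decoding has rate $R=O(N^{\hbar(\pi)-1})$, where the implied constant depends only on $W$ and $\pi$. In particular, $R\to0$ for every $\pi>1/2$.
\end{theorem}
\begin{proof}
Define $s\in(0,1]$ and $\gamma>0$ by $2^s=\pi/\ol\pi$ and $2^{1+\gamma}=1+2^s$. For $D_1\leq D_2$ and $\alpha\in(0,1)$,
\[
D_1^s+(D_1+D_2)^s\leq2^sD_1^s+D_2^s\leq\alpha^{-\gamma}D_1^s+\ol\alpha^{-\gamma}D_2^s.
\]
The first inequality uses the concavity of $D^s$. The second uses $\alpha^{-\gamma}+\ol\alpha^{-\gamma}-1\geq2^s$. Hence no gate increases the sum of $(-\ln h)^sn^{-\gamma}$ over the wires, where $h$ is the entropy and $n$ the size. By (\ref{eq:fano}), for large $N$,
\[
|\mathcal A|\,(N^{\pi}/4)^sN^{-\gamma}\leq N(-\ln H(W))^s.
\]
The result follows from $1+\gamma-s\pi=\hbar(\pi)$.
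\end{proof}

\subsection{Comparison with the Regular Wiring}

Let $\mu^*(W)$ be the infimum of the numbers $\mu>0$ for which some sequence of wired polar codes with $N\to\infty$ has $P_B$ bounded away from 1 and $R\geq I(W)-O(N^{-1/\mu})$. For $0<\pi<1/2$, let $\rho^*(W,\pi)$ be the supremum of the numbers $\rho$ for which some sequence of wired polar codes with $N\to\infty$ has $P_B\leq2^{-N^{\pi}}$ and $R\geq I(W)-N^{-\rho}$.

We use two known facts about the regular wiring on a symmetric channel. Put $\mu=3.639$ for a BEC and $\mu=4.714$ otherwise. The first fact is that its scaling exponent is at most $\mu$ \cite{MHU16}. The second is that it achieves every pair $(\pi,\rho)$ of positive numbers strictly below the lower convex envelope of the point $(0,1/\mu)$ and the curve $\rho=1-\hbar(\pi)$, $0\leq\pi\leq1/2$ \cite{WD18}.

\begin{corollary}\label{cor}
Let $W$ be a symmetric BIDMC with finitely many outputs and $0<I(W)<1$. Then $\mu^*(W)\geq3.6$, and
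\[
\rho^*(W,\pi)=1-\hbar(\pi)\qquad\text{for }0.421\leq\pi<1/2.
\]
If $W$ is a BEC, this equality holds for $0.396\leq\pi<1/2$. In that case we also have $3.6\leq\mu^*(W)\leq3.639$, and
\[
E(\pi)/1.011\leq\rho^*(W,\pi)\leq E(\pi)\qquad\text{for }0<\pi<1/2.
\]
All the achievability statements hold with the regular wiring.
\end{corollary}
\begin{proof}
The bounds $\mu^*\geq3.6$ and $\rho^*\leq E$ are Theorems~\ref{th:scaling} and \ref{th:trade}. The envelope coincides with $1-\hbar(\pi)$ for $\pi\geq1-2^{1/\mu-1}$. This threshold is below $0.421$ for $\mu=4.714$ and below $0.396$ for $\mu=3.639$. In general the envelope is the minimum of $t/\mu+\ol t\,(1-\hbar(\pi/\ol t))$ over $0\leq t\leq1-2\pi$. For $\mu=3.6$ this minimum is $E(\pi)$, and $3.639/3.6<1.011$.
\end{proof}

Notice that the requirement of disjoint supports cannot be dropped. Every invertible binary matrix is a product of additions of one coordinate to another. If arbitrary additions were allowed and the resulting synthetic channels were decoded exactly, we would obtain the large-kernel codes of \cite{FHMV}, \cite{GRY}, whose scaling exponents approach 2.

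\section{Conclusions}\label{sec5}

We studied the codes obtained by applying Arikan transformations to independent channels in an arbitrary pattern. Two potential functions, each weighted by the number of channel uses behind a synthetic channel, give converses for all these codes under SC decoding.

The scaling exponent is at least $3.6$, and the exponent of the gap to capacity at block error probability $2^{-N^{\pi}}$ is at most $E(\pi)$. On symmetric channels the regular wiring meets the second bound for $0.421\leq\pi<1/2$, and on the BEC it is within $1.1\%$ of both bounds. Rewiring can still improve constants and finite-length performance. A scaling exponent below $3.6$, however, requires the joint processing of channels with overlapping supports, or a decoder other than SC.

Two questions remain open. One is whether the regular wiring has exactly the optimal scaling exponent on the BEC. The other is how much rewiring can help on other symmetric channels, where the optimal exponent is now known to lie between $3.6$ and $4.63$.

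\end{document}
```

Two corrections to the proof of Lemma 6, neither of which changes any statement: `\beg\begin{gather*}` should read `\begin{gather*}`, and "bound $\Xi$ below by a positive constant" should read "bound $\Xi$ below by a positive constant times $I_1$", which is what the two cases prove.
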